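# The Sample–Time–Error Tradeoff for Embeddings of Sparse High-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric embedding models are fitted to high-order interaction data in which a tiny and unevenly spread fraction of the entries is observed. We determine how the attainable prediction error depends on the sample size and the running time. We allow any continuous link, any compact embedding space, event sequences as observations, and node populations of polynomially different sizes and activities. Three closure rules define an error $\mathcal R$ for each sample exponent and each time exponent $\tau$. We give an algorithm that attains $\mathcal R$ in time $\exp(O(n^\tau\log n))$. Under a noise condition, we prove that polynomials of degree $n^\tau$ cannot do better. The two bounds match in the exponent, from polynomial time to exhaustive search. For power-law sociabilities we solve the rules explicitly.

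## 1 Introduction

Wang et al. (2022) proposed NESH, a model in which node embeddings decide both which $K$-way interactions occur and when their events happen. Their theory measures how sparse the sampled hypergraphs are. It leaves open the question behind the model: from how few interactions, and with how much computation, can useful embeddings be learned?

Existing theory does not settle this. For uniformly sampled noisy tensors, polynomial-time methods are believed to need about the square root of the tensor's volume in the worst case (Barak and Moitra, 2016). The Taobao data used for NESH have 16,609 distinct interactions, while that square root is about 140,000. But NESH has uneven sociabilities, modes of very different sizes and a nonlinear link. Each of these can change the threshold, and so can a larger computing budget.

We give one theorem that accounts for all four effects. Our contributions are as follows.

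- **Model.** We attach a cost to each function of an embedding, through three closure rules. The functions of cost zero determine a limiting error $\mathcal R$. The computing budget enters only one of the rules.
- **Theory.** We prove that polynomials of degree $n^\tau$ cannot beat $\mathcal R$, for every link and every $\tau$. The usual cumulant method loses factorial factors, which is fatal at these degrees. We replace cumulants by a stopped expansion whose coefficients grow only exponentially.
- **Algorithm.** We attain $\mathcal R$ in time $\exp(O(n^\tau\log n))$, without knowing the link or the law of the embeddings.

For example, suppose each mode has $n$ nodes and the $i$-th has sociability proportional to $i^{-\gamma}$, with $0\le\gamma<1$. With time $n^{O(\ell)}$, the threshold for learning every link is
$$N=n^{1+o(1)}\,(n/\ell)^{\left(K\min\{1/2,\,1-\gamma\}-1\right)_+}\tag{1}$$
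interactions. The case $\gamma=0$ is the known tradeoff for noisy parities.

Our results concern exponents, and they take the scales of the sociabilities as known. The lower bound is a theorem about polynomials. Reading it as a bound on all algorithms relies on the low-degree heuristic.

## 2 Background

In NESH, node $i$ of mode $k$ has sociabilities $\omega^k_{1i},\dots,\omega^k_{Ri}$, derived from Gamma processes as in Tillinghast and Zhe (2021) and Caron and Fox (2017). An interaction $\mathbf i=(i_1,\dots,i_K)$ is drawn with probability $R^{-1}\sum_r\prod_k\omega^k_{ri_k}$. It carries a Poisson sequence of events with rate $f(u_{\mathbf i},\cdot)^2$. Here $u_{\mathbf i}$ lists the embeddings of the participants, and $f$ is a Gaussian process.

The data therefore form a finite configuration $\Xi$ of points $z=(\mathbf i,y)$, where the mark $y$ is an event sequence. A *polynomial of degree at most $D$* is a statistic
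$$F(\Xi)=\sum_{d\le D}\ \sum_{\text{distinct }z_1,\dots,z_d\in\Xi}F_d(z_1,\dots,z_d)$$
with bounded measurable $F_d$. The $F_d$ may depend arbitrarily on the model and its size. Degree $D$ is the customary proxy for running time $\exp(\tilde O(D))$ (Kunisky et al., 2019; Schramm and Wein, 2022).

We write $x_+=\max(x,0)$, "avg" for a uniform average, and "w.h.p." for probability tending to one. Constants $C$ do not depend on $n$.

## 3 Model

### 3.1 Sparse Interactions with Heterogeneous Nodes

The nodes of each of $K\ge2$ modes are divided into finitely many *tiers*. Tier $t$ has a node set $I_t$ with $|I_t|\asymp n^{a_t}$, where $a_t>0$. The embeddings are independent. For $i\in I_t$, the embedding $u_i$ has law $\pi_t$, with full support on a compact metric space $\mathcal U_t$.

A *block* $b$ is a set of $K$ tiers, one from each mode. For $S\subseteq b$, we write $I_S$, $\mathcal U_S$ and $\pi_S$ for products over $S$. For exponents, a set subscript denotes a sum, as in $a_S=\sum_{t\in S}a_t$.

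Marks lie in a standard Borel space with a finite measure $\mu$. Given the embeddings, $\Xi$ is a Poisson process with intensity
$$\rho_{\mathbf i}\,\Lambda_b(u_{\mathbf i},y)\,\mu(dy),\qquad \mathbf i\in I_b.\tag{2}$$
The tiers and the *exposures* $\rho_{\mathbf i}$ are known. Each *link* $\Lambda_b$ is measurable and continuous in $u$, and $0\le\Lambda_b(u,y)\le\bar\Lambda(y)$ for some $\bar\Lambda\in L^2(\mu)$. The links and the measures $\pi_t,\mu$ do not depend on $n$.

To obtain the NESH likelihood with a Poisson number of interactions, write $\omega^k_{ri}=p^k_iv^k_{ri}$. Here $p^k_i$ is a known scale, and the bounded positive factors $v^k_{ri}$ are coordinates of $u_i$. Take $\rho_{\mathbf i}=N\prod_kp^k_{i_k}$, let $\mu$ be the unit-rate Poisson law on $[0,1]$, and put
$$\Lambda(u,y)=\omega(u)\,e^{1-\int_0^1\lambda(u,s)ds}\prod_{s\in y}\lambda(u,s),\qquad \omega(u)=\frac1R\sum_r\prod_kv^k_r,\quad\lambda=f^2.\tag{3}$$
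This keeps the likelihood of NESH but replaces its stick-breaking prior by fixed scales and independent residual factors.

For bounded $\psi$, set $\Lambda_b^\psi(u)=\int\psi(y)\Lambda_b(u,y)\mu(dy)$. This is a continuous function. Fix a block $b_0$ and a bounded $\psi_0$, and let $g=\Lambda_{b_0}^{\psi_0}$. For instance, $g$ can be the rate, per unit exposure, of interactions with an event in a given window. The risk of a predictor $\hat g$ is
$$\operatorname{Risk}(\hat g)=\sum_{\mathbf i\in I_{b_0}}q_{\mathbf i}\,\mathbb E\big(\hat g_{\mathbf i}-g(u_{\mathbf i})\big)^2,$$
where $q$ is a known probability vector with $q_{\mathbf i}\le C/|I_{b_0}|$.

### 3.2 Theoretical Analysis of Learnability

Fix real numbers $c=(c_b)$ and $\tau\ge0$. Block $b$ will hold about $n^{c_b}$ observations, and the degree will be about $n^\tau$. Put
$$\sigma_t=\tfrac12(a_t-\tau)_+.$$
Given $t\in b$, a bounded $\psi$ and bounded *inputs* $\phi_s$ for $s\in b\setminus t$, the *message* to $t$ is
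$$\Phi(u_t)=\int\Lambda_b^\psi(u)\prod_{s\in b\setminus t}\phi_s(u_s)\,\pi_s(du_s).\tag{4}$$

**Definition 3.1.** Consider families of linear subspaces $\mathcal V_t(x)\subseteq L^\infty(\pi_t)$, $x\ge0$, that contain the constants, increase with $x$, and are relatively closed in the $L^1$ norm. Let $\mathcal V$ be the smallest such family that obeys three rules.

1. *Seed.* $\mathcal V_t(\sigma_t)=L^\infty(\pi_t)$.
2. *Product.* If $\phi\in\mathcal V_t(x)$ and $\phi'\in\mathcal V_t(x')$, then $\phi\phi'\in\mathcal V_t(x+x')$.
3. *Message.* If $\phi_s\in\mathcal V_s(x_s)$ in (4), then $\Phi\in\mathcal V_t\big((a_t-c_b+\sum_sx_s)_+\big)$.

The smallest family exists because the conditions survive intersection. We say that members of $\mathcal V_t(x)$ have *cost* at most $x$. Informally, cost $x<\sigma_t$ means that the feature can be estimated on a fraction $n^{-x}$ of the nodes. The seed rule grants information that no one observes. The theorem says that computation is worth exactly this information.

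By the monotone class theorem, the algebra $\mathcal V_t(0)$ equals $L^\infty(\mathcal P_t)$ for a $\sigma$-field $\mathcal P_t$. Define
$$\mathcal R(c,\tau)=\Big\|g-\mathbb E\Big[g\,\Big|\bigotimes_{t\in b_0}\mathcal P_t\Big]\Big\|^2_{L^2(\pi_{b_0})}.$$

**Theorem 3.2.** *Fix $\delta>0$.*

*(a) Suppose $\rho_{\mathbf i}\ge n^{c_b-a_b+\delta}$ for all $b$ and $\mathbf i\in I_b$, and $\tau\le c_{b_0}$. For every $\varepsilon>0$, an algorithm with running time $(1+|\Xi|)\exp(O(n^\tau\log n))$ achieves*
$$\limsup_{n\to\infty}\operatorname{Risk}\le\mathcal R(c,\tau)+\varepsilon.$$

*(b) Suppose $\rho_{\mathbf i}\le n^{c_b-a_b-\delta}$ and $\Lambda_b\ge1$ for all $b$ and $\mathbf i\in I_b$. Every predictor whose entries are polynomials of degree at most $n^{\tau+\delta/(4K)}$ has*
$$\operatorname{Risk}\ge\mathcal R(c,\tau)-O(n^{-\delta/4}).$$

*Proof sketch.* For (b), we reveal all features of cost zero and build a dual certificate by repeatedly averaging out one node. A node is frozen after a bounded number of expansions, which keeps the coefficients of exponential size. We then cut each contributing hypergraph into a tree. A cut in tier $t$ contributes a factor $n^{-2\sigma_t}$ to the count, and this pays for one seed on each side of the cut. For (a), we implement products and messages directly. Whenever a message profits from a seed, a convex program of size $\exp(O(n^\tau\log n))$ recovers the features that the message needs. The full proofs are in Appendices A–C.

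The noise condition $\Lambda_b\ge1$ holds for (3) when $\omega$ and $\lambda$ are bounded away from zero. Indeed, if $\lambda_0\le\lambda\le\lambda_1$, we absorb $(\min\omega)e^{1-\lambda_1}\lambda_0^{|y|}$ into $\mu$.

To see that the bounds match, take $n^\nu$ interactions and give tier $t$ total sociability $n^{-\beta_t}$. Thus $\rho_{\mathbf i}=n^{\nu-\beta_b-a_b+o(1)}$ and $c_b=\nu-\beta_b$. Let $\beta_{b_0}=0$. For fixed $\tau$, the value $\mathcal R$ is nonincreasing in $\nu$, so it is continuous outside a countable set. At every continuity point $\nu>\tau$, letting $\delta\downarrow0$ makes the two bounds coincide. The restriction $\tau<\nu$ only says that the degree is below the sample size.

The rules involve only $a_t-\tau$ and $a_t-c_b$. This gives a scaling law for every link: when $\tau<\min_ta_t$, *the problem with time $\exp(n^\tau)$ has the same limiting error as the polynomial-time problem with all tier sizes and sample sizes divided by $n^\tau$.*

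We next solve the rules for power laws. Let mode $k$ have $\lceil n^{d_k}\rceil$ nodes, with $d_k>0$, and a probability vector $p^k_i\propto i^{-\gamma_k}$, with $0\le\gamma_k<1$. Use one law $\pi_k$ per mode, one link $\Lambda\ge1$, and exposures $\rho_{\mathbf i}=n^\nu\prod_kp^k_{i_k}$. Measure the risk over all entries, with $q_{\mathbf i}=\prod_kp^k_{i_k}$. For $S\subseteq[K]$, put
$$\nu_S(\tau)=\tau+\sum_{k\in S}\theta_k(d_k-\tau)_+,\qquad\theta_k=\min\{\tfrac12,1-\gamma_k\}.$$

**Theorem 3.3.** *Suppose $\nu>\max\{\tau,d_1,\dots,d_K\}$ and $\nu\ne\nu_S(\tau)$ for all $S$. Let $\mathcal Q_1,\dots,\mathcal Q_K$ be the smallest complete $\sigma$-fields with these properties:*

- *If $d_k\le\tau$, then $\mathcal Q_k$ contains all Borel sets.*
- *If $k\in S$ and $\nu_S(\tau)<\nu$, then a message to $k$ is $\mathcal Q_k$-measurable whenever its inputs in the modes $l\notin S$ are $\mathcal Q_l$-measurable.*

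*Then, for some $\delta>0$, both conclusions of Theorem 3.2 hold with $\mathcal R=\|g-\mathbb E[g\mid\bigotimes_k\mathcal Q_k]\|^2$.*

The proof is in Appendix D.

## 4 Algorithm

Let $\ell=\lceil n^\tau\rceil$. Let $\Psi$ be the rational simple functions over a countable algebra that generates the $\sigma$-field of the marks. Split the data at random into a constant number $B$ of batches. All coins used below are attached to the points in advance.

A *program* is a finite expression tree. It outputs a vector $h\in\mathbb R^{I_t}$ and has a cost $x<a_t$. It may read $O(\ell\log n)$ bits of advice, which we will enumerate. Every operation that reads data has its own batch.

**Elementary operations.** The constant vector $1$ has cost $0$. If $a_t\le\tau$, a bounded vector may be read from the advice to precision $1/n$, at cost $0$. A rational linear combination has the largest cost of its inputs. An entrywise product has the sum of their costs.

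The other two operations start from a block $b$, a nonempty $S\subseteq b$, a function $\psi\in\Psi$, and vectors $h_s$ of costs $x_s$ for $s\in b\setminus S$. Put $c'=c_b-\sum_sx_s$. Each point of the batch that lies in block $b$ receives the weight
$$w(\mathbf i,y)=\frac{B\,\psi(y)}{\rho_{\mathbf i}\,|I_{b\setminus S}|}\prod_{s\in b\setminus S}h_s(i_s).\tag{5}$$

**Message.** For $S=\{t\}$, let $h(i)$ be the total weight of the points that contain $i$. The cost is $(a_t-c')_+$.

**Lift.** This operation requires $|S|\ge2$, $\sigma_s>0$ for all $s\in S$, and $c'=\tau+\sigma_S+3\eta$ with $\eta>0$. Let $*$ be a tier of $S$ with the largest $a_s$, and let $S'=S\setminus *$.

1. Put $W=n^{a_S-c'}$ and $J=\lceil n^{4\eta}\rceil$. Keep each point with probability $\min(1,|w|/W)$, record the sign of $w$, and give the point a uniform label in $[J]\times\{1,2\}$. Each of the $Q=|I_*|J$ slices $k\in I_*\times[J]$ then has two signed count tensors $Y_k,Y'_k$ on $I_{S'}$. Set
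$$\hat\Gamma=\frac{(2JW)^2}{Q}\sum_kY_k\otimes Y'_k.$$

2. Split $S'=P\sqcup P'$ with $|\sigma_P-\sigma_{P'}|\le\sigma_*$, by always adding the next tier to the lighter side. Let
$$\mathsf A=\prod_{s\in P}\binom{I_s}{\ell}\times\prod_{s\in P'}\binom{I_s}{\ell-1},$$
and define $\mathsf B$ by exchanging $\ell$ and $\ell-1$. For $\mathbf j\in I_{S'}$, define a zero-one matrix $A_{\mathbf j}$ on $\mathsf A\times\mathsf B$. An entry is one when the column arises from the row by deleting $j_s$ for $s\in P$ and inserting $j_s$ for $s\in P'$. Thus $A_{\mathbf j}$ is a partial matching with $\Omega=\prod_{s\in S'}\binom{|I_s|-1}{\ell-1}$ edges.

3. Put $\mathsf N=|\mathsf A||\mathsf B|$. Let $\mathcal K$ be the convex set of tensors
$$Z_{\mathbf j\mathbf j'}=\Omega^{-2}\big\langle A_{\mathbf j}\otimes A_{\mathbf j'}^\top,\Sigma\big\rangle_{\rm F},$$
where $\Sigma$ has entries in $[-1,1]$ and nuclear norm at most $\mathsf N$. Find $\hat Z$ that minimizes $\operatorname{avg}(Z^2-2\hat\Gamma Z)$ over $(\log n)\mathcal K$, up to error $1/n$.

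4. Output one fiber of $\hat Z$ along a tier $s\in S'$, clipped at a rational constant. The advice selects the fiber. The cost is $0$.

**Selection.** A candidate is a finite sum of products $\prod_{t\in b_0}h_t(i_t)$ of outputs of cost zero, clipped at a rational constant. Enumerate all such expressions of length at most $L$, with all advice strings. Using a batch reserved for this purpose, return a candidate $F$ that minimizes
$$\sum_{\mathbf i\in I_{b_0}}q_{\mathbf i}F_{\mathbf i}^2-2B\sum_{(\mathbf i,y)\in\text{batch},\ \mathbf i\in I_{b_0}}\frac{q_{\mathbf i}\psi_0(y)}{\rho_{\mathbf i}}F_{\mathbf i}.\tag{6}$$

**Algorithm Complexity.** We count arithmetic operations and evaluations of test functions. There are $n^{O(\ell)}$ candidates. Each needs a bounded number of passes over the data and of convex programs of dimension $n^{O(\ell)}$. This gives the time in Theorem 3.2(a). The links and the laws $\pi_t$ affect only how large the constants $L$ and $B$ must be.

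## 5 Related Work

The square-root barrier in tensor completion was studied by Barak and Moitra (2016), Montanari and Sun (2018), and Stephan and Zhu (2024). Feldman et al. (2015) showed how the polynomial-time sample size of a Boolean planted constraint problem depends on its predicate. Yu and Xi (2022) avoid the barrier with side information, and Luo et al. (2026) avoid it with designed sampling. That one learned feature can unlock another is the staircase effect of Abbe et al. (2023), which Tabanelli et al. (2025) found in a matrix–tensor model.

The subexponential tradeoff for uniform random constraints is due to Raghavendra et al. (2017). Wein et al. (2019) introduced the Kikuchi matrices on which our lift is built, and Basu et al. (2025) treat planted Boolean constraints. For noisy parities, Schmidhuber and Hastings (2026) remove the logarithmic losses and prove matching low-degree bounds. In that special case their result is finer than ours. To our knowledge, the tradeoff was not known for general links and heterogeneous nodes. Our lift borrows pairing and row pruning from Guruswami et al. (2022). It borrows the passage from refutation to prediction from Barak and Moitra (2016).

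Our lower bound starts from the cumulant method of Schramm and Wein (2022). Certificates that depend on the hidden variables are due to Sohn and Wein (2025), and Even et al. (2025) use conditioning to sharpen cumulant bounds. Fu and Sohn (2026) prove degree-dependent estimation bounds for planted hypergraphs and tensor PCA. The new ingredients here are the freezing rule and the cost assignment along a cut tree.

## 6 Examples

### 6.1 Hubs and Computation

In Theorem 3.3, take $d_k=1$, $\gamma_k=\gamma$ and $\tau<1$, and write $\theta$ for $\theta_k$. If $\nu>\nu_{[K]}(\tau)$, every message to $k$ is $\mathcal Q_k$-measurable. Then $g$ is $\bigotimes_k\mathcal Q_k$-measurable, and $\mathcal R=0$ for every link.

If $1<\nu<\nu_{[K]}(\tau)$, take uniform signs $u_k$ and $g=\Lambda=2+\prod_ku_k$. A message with one constant input is constant. So every $\mathcal Q_k$ is trivial and $\mathcal R=\operatorname{Var}g$.

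For $\nu<1$, the nodes of a typical test interaction are not observed at all. The threshold is therefore $1+(1-\tau)(K\theta-1)_+$, which is (1). For $K\ge3$, extra time stops helping exactly when $\gamma\ge1-1/K$. The same critical exponent appears for the satisfiability of power-law random formulas (Friedrich et al., 2017).

### 6.2 Gaussian Process Links

For the link prior of NESH, a nearly linear number of interactions suffices in polynomial time, for every $K$.

**Proposition 6.1.** *Let each $\mathcal U_t$ be a compact subset of a Euclidean space. Let $\Lambda_{b_0}$ be given by (3), with $\omega$ positive and continuous and $f$ a centered Gaussian process with squared exponential covariance. For almost every $f$, we have $\mathcal R(c,0)=0$ whenever $c_{b_0}\ge\max_{t\in b_0}a_t$.*

The proof is in Appendix E.

### 6.3 A Mode That Is Mostly Unobserved

Intermediate costs cannot be dropped from the theory. Take one tier per mode, $a=(1,1,1,\frac32)$, uniform signs, $c=\nu\in[1,\frac32]$ and $\tau<1$. Use three marks, with links
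$$2+u_4,\qquad2+u_1u_2u_4,\qquad g=2+u_1u_2u_3.$$
The first mark gives $u_4$ cost at most $\frac32-\nu$. The second maps a common cost $x$ of $u_1,u_2$ to $(x+\frac52-2\nu)_+$. If $\nu>\frac54$, iteration brings this cost to zero, and the third mark then gives $u_3$ cost zero. The third mark alone maps a common cost $x$ of $u_1,u_2,u_3$ to $(1-\nu+2x)_+$. Starting from $x=\frac{1-\tau}2$, this reaches zero if $\nu>\frac{3-\tau}2$.

If neither inequality holds, give $u_1,u_2,u_3$ cost $\frac{1-\tau}2$ and give $u_4$ cost $\min(\frac32-\nu,\sigma_4)\ge\frac14$. This assignment obeys all three rules. Hence $\mathcal R$ drops from $1$ to $0$ at
$$\nu=\min\{\tfrac54,\tfrac{3-\tau}2\}.$$
The fourth mode lowers the threshold even though almost all of its nodes are unseen. Extra time does not improve the exponent until $\tau=\frac12$.

## 7 Conclusion

Three closure rules determine, at the level of exponents, how samples and computation trade against prediction error for sparse high-order interactions. The behavior at the transition points remains open. So do links that change with $n$, and unknown sociability scales.

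# Appendix

## A Polynomials of a Poisson process

Let $m$ be a finite measure. For symmetric $F\in L^2(m^d)$, the compensated integral is
$$\mathcal I_d(F;\Xi)=\sum_{j=0}^d(-1)^{d-j}\binom dj\sum_{\text{distinct }z_1,\dots,z_j\in\Xi}\int F(z_1,\dots,z_j,\cdot)\,dm^{d-j}.$$
Those with bounded $F$ and $d\le D$ span the polynomials of degree at most $D$. If $\Xi_0$ is Poisson with intensity $m$, integrals of different orders are orthogonal, and
$$\mathbb E\,\mathcal I_d(F;\Xi_0)\,\mathcal I_d(F';\Xi_0)=d!\int FF'\,dm^d$$
(Last and Penrose, 2017, Chapter 12).

**Lemma A.1.** *Given $u$, let $\Xi$ be Poisson with intensity $(1+X_z(u))m(dz)$, where $X\ge0$ is dominated by a fixed function in $L^2(m)$. Let $G(u)$ be bounded and let $\mathcal Z\subseteq\sigma(u)$. Suppose the symmetric, square-integrable functions $\kappa(z_1,\dots,z_j)$, which may depend on $u$, satisfy*
$$\mathbb E\Big[G\prod_{j\in[d]}X_{z_j}\,\Big|\,\mathcal Z\Big]=\sum_{U\subseteq[d]}\mathbb E\Big[\kappa(z_U)\prod_{j\notin U}X_{z_j}\,\Big|\,\mathcal Z\Big],\qquad0\le d\le D.\tag{7}$$
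*Then every polynomial $F$ of degree at most $D$ with bounded $\mathcal Z$-measurable coefficients satisfies*
$$\mathbb E(F-G)^2\ge\mathbb EG^2-\sum_{d\le D}\frac1{d!}\,\mathbb E\int\kappa^2\,dm^d.\tag{8}$$

*Proof.* Realize $\Xi=\Xi_0+\Xi_1$. Here $\Xi_0$ has intensity $m$ and is independent of $(u,\Xi_1)$, and $\Xi_1$ has intensity $Xm$ given $u$. We have
$$\sum_d\frac{\mathcal I_d(h^{\otimes d};\Xi)}{d!}=e^{-\int h\,dm}\prod_{z\in\Xi}(1+h(z)).$$
Averaging over $\Xi_1$ gives the same expression for $\Xi_0$, multiplied by $e^{\int hX\,dm}$. Compare coefficients, polarize, and apply the monotone class theorem. For bounded symmetric $F_d$, this gives
$$\mathbb E[\mathcal I_d(F_d;\Xi)\mid\Xi_0,u]=\sum_{j\le d}\binom dj\,\mathcal I_j\Big(\int F_d\,X^{\otimes(d-j)}dm^{d-j};\ \Xi_0\Big).$$
Let $G'=\sum_{j\le D}\mathcal I_j(\kappa;\Xi_0)/j!$. By orthogonality,
$$\mathbb E[\mathcal I_d(F_d;\Xi)\,G'\mid u]=\int F_d\sum_{U\subseteq[d]}\kappa(z_U)\prod_{j\notin U}X_{z_j}\,dm^d.$$
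Also $\mathbb E[\mathcal I_d(F_d;\Xi)\,G\mid u]=G\int F_dX^{\otimes d}dm^d$. So (7) gives $\mathbb EFG=\mathbb EFG'$, and
$$\mathbb E(F-G)^2=\mathbb EG^2+\mathbb E(F-G')^2-\mathbb EG'^2.$$
Finally, $\mathbb EG'^2$ is the sum in (8). ∎

## B Proof of Theorem 3.2(b)

Let $D=\lfloor n^{\tau+\delta/(4K)}\rfloor$. Constants below do not depend on $d$ or on the target entry. For a node $v$ in tier $t$, we write $a_v$, $\sigma_v$ and $\mathcal V_v$ for $a_t$, $\sigma_t$ and $\mathcal V_t$.

**Revealing the features of cost zero.** Let $E_v$ be conditional expectation on $\mathcal P_t$ in the coordinate $u_v$. Let $E_t$ be the same operator on functions on $\mathcal U_b$. Call a function *flat in $v$* if $E_v$ fixes it. Let $\mathcal Z$ be generated by the $\mathcal P_t$-measurable functions of all the embeddings.

Fix a target entry $\mathbf i_0$, with node set $A_0$. Put $G=g(u_{\mathbf i_0})-\mathbb E[g(u_{\mathbf i_0})\mid\mathcal Z]$, so that $\mathbb EG^2=\mathcal R(c,\tau)$. We apply Lemma A.1 to the predictor minus $\mathbb E[g(u_{\mathbf i_0})\mid\mathcal Z]$, with $m=\rho\otimes\mu$ and $X=\Lambda-1$. It remains to find a solution of (7) for which the sum in (8) is $O(n^{-\delta/4})$.

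An *edge* is a triple $e=(\mathbf i,y,S)$ with $\mathbf i\in I_b$ and $S\subseteq b$. Its $K$ coordinates are its *slots*. The slots in $S$ are *active*, and $A_e$ is the set of nodes in them. Put $c_e=c_b$ and
$$X_e=\Big[\prod_{t\in S}(1-E_t)\prod_{t\in b\setminus S}E_t\,(\Lambda_b-1)\Big](u_{\mathbf i},y).$$
Then $X_{(\mathbf i,y)}=\sum_SX_{(\mathbf i,y,S)}$ and $|X_e|\le2^K\bar\Lambda(y)$. Moreover, $X_e$ is flat in every node outside $A_e$.

**The certificate.** Fix an integer $M\ge\max_ta_t/\delta$ and an ordering of the nodes. Given edges $e_1,\dots,e_d$, we run a branching procedure. A state consists of a set $U\subseteq[d]$ of used indices, a set of live nodes, a counter for each node, and a function $\varphi$. Initially $U=\emptyset$, the live set is $A_0$, the counters are zero, and $\varphi=G$. A node is *frozen* once its counter reaches $M$.

A state is terminal if all of its live nodes are frozen. Otherwise, let $v$ be the first live node that is not frozen, and put $U_v=\{j\notin U:v\in A_{e_j}\}$. Replace the state by all of the following successors.

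- *Averaging.* Replace $\varphi$ by $E_v\varphi$, and remove $v$ from the live set.
- *Expansion*, one for each nonempty $U'\subseteq U_v$. Replace $\varphi$ by
$$(-1)^{|U'|+1}(\varphi-E_v\varphi)\prod_{j\in U'}X_{e_j}.$$
Add $U'$ to $U$, make all nodes of $\bigcup_{j\in U'}A_{e_j}$ live, and increase the counter of $v$ by one.

Each path has at most $d$ expansions and at most $K(d+1)$ averagings, so the procedure ends. At all times, $\varphi$ is flat in every node that is not live.

Let $\kappa(e_U)$ be the sum of $\varphi$ over the terminal states with used set $U$. It depends only on the sublist $e_U$, and it is symmetric. Also $\kappa(\emptyset)=\mathbb E[G\mid\mathcal Z]=0$. Define $\kappa(z_U)$ by summing $\kappa(e_U)$ over the active sets.

**Lemma B.1.** *These functions satisfy (7). Moreover, $|\kappa(e_1,\dots,e_d)|\le C^d\prod_j\bar\Lambda(y_j)$.*

*Proof.* Give each state the value $\mathbb E[\varphi\prod_{j\notin U}X_{e_j}\mid\mathcal Z]$. Since $\sum_{\emptyset\ne U'\subseteq U_v}(-1)^{|U'|+1}=\mathbf 1\{U_v\ne\emptyset\}$, the expansions of a state have total value
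$$\mathbf 1\{U_v\ne\emptyset\}\ \mathbb E\Big[(\varphi-E_v\varphi)\prod_{j\notin U}X_{e_j}\,\Big|\,\mathcal Z\Big].$$
If $U_v=\emptyset$, the product is flat in $v$ and the expectation vanishes. So the indicator can be dropped, and branching preserves the total value. Comparing the initial and terminal values gives (7) for edges. Summing over the active sets gives (7) for points.

A path that uses all $d$ edges is determined by two pieces of data. The first is its sequence of step types. The second records, for each edge, the node and the counter value at which it was added. So there are at most $2^{(K+1)(d+1)}(KM)^d$ paths. Each ends with $|\varphi|\le\|G\|_\infty2^{(K+1)d}\prod_j\bar\Lambda(y_j)$. ∎

**Analysis of the support.** Call a list $(\mathbf i_j,S_j)_{j\le d}$ *relevant* if $\kappa(e_1,\dots,e_d)$ is not almost everywhere zero in $(u,y_1,\dots,y_d)$. In a relevant list, every edge is connected to $A_0$ through active slots.

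Reorder such a list by breadth-first search. Start with $A_0$, process the nodes in order of discovery, and at node $v$ append all unlisted edges in which $v$ is active. For each such edge $e$, call $v(e)=v$ its *parent*. Any other active slot of $e$ is a *child* slot if its node is new, and a *cut* slot otherwise. The parent and child slots form a forest rooted at $A_0$. Define
$$\Delta=\sum_{e}\big(a_{v(e)}-c_e\big)+2\sum_{\text{cut slots}}\sigma,$$
where each $\sigma$ is that of the slot's tier.

**Lemma B.2.** *Every relevant list has $\Delta\ge-\delta d/2$.*

*Proof.* Some terminal $\varphi$ that uses all the edges is nonzero. It is flat in every node that is not frozen. Products of bounded test functions separate integrable functions. So there are bounded $\psi_e(y_e)$ and $\chi_v(u_v)$, with $\chi_v$ flat unless $v$ is frozen, such that
$$\int\mathbb E\Big[\varphi\prod_v\chi_v\Big]\prod_e\psi_e\,d\mu^d\ne0.$$
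Multiply out the operators $1-E_v$ that come from expansions, and keep one nonzero term.

Each remaining operator $E_v$ can be realized by a fresh copy of $u_v$, conditionally independent given $\mathcal Z$. The copy replaces $u_v$ in all factors introduced so far. Up to sign, our term is therefore
$$\mathcal J=\mathbb E\Big[G\prod_eF_e\prod_v\chi_v\Big]\ne0,\qquad F_e=\prod_{t\in S}(1-E_t)\prod_{t\notin S}E_t\,\Lambda_b^{\psi_e},$$
where every argument is some copy of the embedding of its node. The families of copies belonging to different nodes are independent.

We now detach the slots that are outside the forest. In each cut slot, replace $F_e$ by its conditional expectation on a finite Borel partition. In each inactive slot, do the same with a finite $\mathcal P_t$-measurable partition. The argument of $F_e$ has law $\pi_b$, and all factors are bounded. By martingale convergence, $\mathcal J$ stays nonzero if the partitions are fine enough.

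Expand over the cells and keep one nonzero term. Each $F_e$ is now integrated against a cell indicator in every cut or inactive slot. The same indicator remains as a factor at the node of that slot. What is left is an integral over the forest.

From the leaves upward, define
$$x_v=\sum_{e:\,v(e)=v}x_e+\sigma_v\,\#\{\text{cut slots at }v\}+\sigma_v\mathbf 1\{v\text{ frozen}\},$$
$$x_e=a_{v(e)}-c_e+\sum_{v\text{ child of }e}x_v+\sum_{\text{cut slots of }e}\sigma.$$
Integrate in the same order. We claim that $x_e>0$, that each edge passes to its parent a function in $\mathcal V_{v(e)}(x_e)$, and that each child node passes to its edge a function in $\mathcal V_v(x_v)$.

Consider a node $v$. Its factors are the functions passed by the edges below it, the cell indicators, and $\chi_v$. By the seed rule, a cut indicator has cost at most $\sigma_v$, and so does $\chi_v$ when $v$ is frozen. The inactive indicators, and $\chi_v$ when $v$ is not frozen, are flat and have cost zero. The node passes up the product of the factors on the copy that its edge uses, times a flat function obtained by integrating the other copies. All the costs are nonnegative, so the product rule puts this function in $\mathcal V_v(x_v)$.

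Consider an edge $e$ whose parent is in tier $t$. By self-adjointness, move the operators in the other slots from $F_e$ onto the inputs. The operator $E_s$ maps into $\mathcal V_s(0)$, so $1-E_s$ preserves every $\mathcal V_s(x)$. Hence $e$ passes up $(1-E_t)\Phi$, where $\Phi$ is a message in $\mathcal V_t((x_e)_+)$. If $x_e\le0$, then $\Phi$ is flat and the whole integral vanishes, a contradiction. So $x_e>0$, and the claim follows.

Unfolding the two recursions gives
$$0\le\sum_{v\in A_0}x_v=\Delta+\sum_{v\text{ frozen}}\sigma_v.$$
At most $d/M$ nodes are frozen, and $\sigma_v\le M\delta/2$. ∎

**Counting.** Apply Cauchy–Schwarz over the active sets, then Lemma B.1 and $\bar\Lambda\in L^2(\mu)$. Every list is one of at most $d!$ rearrangements of a list in breadth-first order. Hence
$$\frac1{d!}\,\mathbb E\int\kappa^2\,dm^d\le C^d\sum_{\substack{\text{relevant lists in}\\\text{breadth-first order}}}\ \prod_j\rho_{\mathbf i_j}.$$

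The *shape* of a list records the blocks, the kind of each slot, and the rank of each parent in the order of discovery. These ranks form a nondecreasing sequence in $[K(d+1)]$, so there are at most $C^d$ shapes. The shape determines $\Delta$.

Given the shape, fill in the nodes edge by edge. A parent slot is already determined. A child or inactive slot in tier $t$ has at most $Cn^{a_t}$ choices. A cut slot has at most
$$\min\{|I_t|,K(D+1)\}\le Cn^{a_t-2\sigma_t+\delta/(4K)}$$
choices, since $a_t-2\sigma_t=\min(a_t,\tau)$. There are at most $Kd$ cut slots, and $\rho_{\mathbf i}\le n^{c_b-a_b-\delta}$. By Lemma B.2, each shape contributes at most
$$C^dn^{-\Delta-\delta d+\delta d/4}\le(Cn^{-\delta/4})^d.$$
The sum over $d\ge1$ is $O(n^{-\delta/4})$, uniformly in $\mathbf i_0$. This proves Theorem 3.2(b). ∎

## C Proof of Theorem 3.2(a)

Consider a program of cost $x$ with output $h$. We say that it *tracks* a continuous function $\phi$ if we can choose its advice and a $\sigma$-field $\mathcal F\supseteq\sigma(u)$ with the properties below. Both choices must be determined by the embeddings and the program's own batches.

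1. Given $\mathcal F$, the entries $h(i)$ are independent.
2. W.h.p., for all $i$, we have $|h(i)|\le Cn^x$, $\mathbb E_{\mathcal F}|h(i)|\le C$ and $\operatorname{Var}_{\mathcal F}h(i)\le Cn^{x-\delta}$.
3. $\operatorname{avg}_i|\mathbb E_{\mathcal F}h(i)-\phi(u_i)|\to0$ in probability.

Since $x<a_t$, Chebyshev's inequality gives $\operatorname{avg}|h|\le C+1$ w.h.p. It also gives $\operatorname{avg}_ih(i)\chi(u_i)\to\int\phi\chi\,d\pi_t$ in probability, for every continuous $\chi$.

**Analysis of the elementary operations.** When $a_t\le\tau$, the advice tracks any continuous function. Programs on disjoint batches are independent given $u$. Joining their $\sigma$-fields shows that linear combinations and products track the corresponding functions. For the variance of a product, use
$$\operatorname{Var}(hh')=\operatorname{Var}h\operatorname{Var}h'+(\mathbb Eh)^2\operatorname{Var}h'+(\mathbb Eh')^2\operatorname{Var}h.$$

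**Analysis of messages.** Suppose the inputs in (5) track functions $\phi_s$. Condition on $u$ and on the batches of the inputs. Put
$$T(u_S)=\int\Lambda_b^\psi(u)\prod_{s\in b\setminus S}\phi_s(u_s)\,\pi_s(du_s).$$
W.h.p., uniformly in $\mathbf j\in I_S$,
$$|w|\le Cn^{a_S-c'-\delta},\qquad\mathbb E\sum_{\mathbf i_S=\mathbf j}|w|\le C,\qquad T_n(\mathbf j):=\mathbb E\sum_{\mathbf i_S=\mathbf j}w=T(u_{\mathbf j})+o(1).\tag{9}$$
The first two statements follow from (5) and the bounds on the inputs. The third holds when $\Lambda_b^\psi$ is a product of continuous functions of single coordinates. It extends to every $\Lambda_b^\psi$ by the Stone–Weierstrass theorem and the bound on $\operatorname{avg}|h_s|$.

For $S=\{t\}$, the entries of $h$ are independent Poisson sums. With $x=(a_t-c')_+$, their jumps and variances are at most $Cn^{x-\delta}$ by (9). The Poisson Chernoff bound gives $\mathbb P(|h(i)|>C'n^x)\le e^{-n^\delta}$ for a large constant $C'$. So the message operation tracks $T$.

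**Analysis of the lift.** Define the continuous function
$$\Gamma(u,u')=\int T(u_*,u)\,T(u_*,u')\,\pi_*(du_*),\qquad u,u'\in\mathcal U_{S'}.$$

**Lemma C.1.** *In probability, $\operatorname{avg}_{\mathbf j,\mathbf j'}\big(\hat Z_{\mathbf j\mathbf j'}-\Gamma(u_{\mathbf j},u_{\mathbf j'})\big)^2\to0$.*

*Proof.* Keep the conditioning above, on the event (9). The half-slices are independent signed Poisson samples. Each cell has total rate at most $C/(2JW)$ and signed mean $T_n/(2JW)$. Hence $\mathbb E\hat\Gamma=\Gamma+o(1)$ uniformly, w.h.p. We will show that
$$\mathbb E\sup_{Z\in\mathcal K}\big|\operatorname{avg}\,(\hat\Gamma-\mathbb E\hat\Gamma)Z\big|\le Cn^{-\eta/2}\sqrt{\log n}.\tag{10}$$

Put $r=|I_{S'}|/(2JW)$ and $\Theta=Qr^2\Omega^2/\mathsf N$. Since $a_s=\tau+2\sigma_s$ on $S$,
$$r\asymp n^{\sigma_{S'}-\sigma_*-\eta},\qquad\Omega^2/\mathsf N\asymp n^{-2\sigma_{S'}},\qquad Q\asymp n^{\tau+2\sigma_*+4\eta},\qquad\Theta\asymp n^{\tau+2\eta}.$$
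Define the $\mathsf N\times\mathsf N$ matrices
$$H_k=\sum_{\mathbf j,\mathbf j'}Y_k(\mathbf j)\,Y'_k(\mathbf j')\,A_{\mathbf j}\otimes A_{\mathbf j'}^\top.$$
They are independent. By symmetrization with independent signs $\epsilon_k$, the left side of (10) is at most
$$\frac2{\Theta\mathsf N}\,\mathbb E\sup_\Sigma\Big|\Big\langle\sum_k\epsilon_kH_k,\Sigma\Big\rangle_{\rm F}\Big|.\tag{11}$$

View $H_k$ as a signed bipartite multigraph. It has one matching for each pair of points taken from the two halves of slice $k$. The degree $\deg_k$ of a fixed row or column is a product of two independent Poisson variables. Their means are at most $Crn^{-2\sigma_P}$ and $Crn^{-2\sigma_{P'}}$. Both are $O(n^{-\eta})$, because $|\sigma_P-\sigma_{P'}|\le\sigma_*$. With $\deg=\sum_k\deg_k$, it follows that
$$\sum_k\mathbb E\deg_k(\deg_k-1)\le C\Theta n^{-\eta},\qquad\mathbb E\deg^2\le C\Theta^2.$$

Delete an edge of $H_k$ if one of its endpoints has $\deg_k\ge2$ or $\deg>\Theta n^\eta$. By the last display, the expected number of deleted edges is at most $C\mathsf N\Theta n^{-\eta}$. The entries of $\Sigma$ lie in $[-1,1]$, so these edges contribute $O(n^{-\eta})$ to (11).

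What remains of $H_k$ is a signed partial matching $\tilde H_k$. So $\sum_k\tilde H_k\tilde H_k^\top$ and $\sum_k\tilde H_k^\top\tilde H_k$ are diagonal, with entries at most $\Theta n^\eta$. If both sums have norm at most $V$, the matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1) states that
$$\mathbb E_\epsilon\Big\|\sum_k\epsilon_k\tilde H_k\Big\|\le\sqrt{2V\log(2\mathsf N)}.$$
The nuclear norm of $\Sigma$ is at most $\mathsf N$, and $\log\mathsf N\le C\ell\log n$. So the remaining edges contribute at most $C\sqrt{n^\eta\ell\log n/\Theta}$ to (11). This proves (10).

By (10) and the definition of $\hat Z$,
$$\operatorname{avg}(\hat Z-\mathbb E\hat\Gamma)^2\le\inf_{Z\in(\log n)\mathcal K}\operatorname{avg}(Z-\mathbb E\hat\Gamma)^2+o_{\mathbb P}(1).$$
The set $\mathcal K$ contains every tensor product of sign vectors. To see this, label each row and column by the product of the signs of its elements, and let $\Sigma$ be the outer product of these labels. By convexity, $\mathcal K$ contains all products of vectors with entries in $[-1,1]$. By the Stone–Weierstrass theorem, $\Gamma$ is a uniform limit of finite sums of bounded products. Each such sum lies in $(\log n)\mathcal K$ for large $n$, so the infimum tends to zero. ∎

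Fix $s\in S'$, and fix values $\zeta$ for all arguments of $\Gamma$ except the first copy of $u_s$. W.h.p., each neighborhood of $\zeta$ contains the embeddings of a positive fraction of the index tuples. By Lemma C.1 and continuity, the best fiber of $\hat Z$ therefore converges in mean square to $(\Gamma(u_i,\zeta))_{i\in I_s}$. Let the advice select this fiber, clip it above $\|\Gamma\|_\infty$, and let $\mathcal F$ contain all of the program's batches. Then the lift tracks $\Gamma(\cdot,\zeta)$ at cost zero.

**Programs simulate the rules.** For $0\le x<a_t$, let $\mathcal W_t(x)$ consist of the bounded functions in the $L^1(\pi_t)$ closure of those tracked at cost at most $x$. It is a linear space.

**Lemma C.2.** *$\mathcal V_t(0)\subseteq\mathcal W_t(0)$ for every tier $t$.*

*Proof.* Put $\mathcal V'_t(x)=\mathcal W_t(x)$ for $x<\sigma_t$, and $\mathcal V'_t(x)=L^\infty(\pi_t)$ otherwise. If $\sigma_t=0$, the advice gives $\mathcal W_t(0)=L^\infty(\pi_t)$. So $\mathcal V'_t(0)=\mathcal W_t(0)$ in all cases, and it suffices to show that $\mathcal V'$ obeys the rules. The seed rule holds by definition. The product rule follows by approximating one factor at a time in $L^1$.

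Consider a message $\Phi$ to $t$, with inputs $\phi_s\in\mathcal V'_s(x_s)$ and prescribed cost $x$. We may assume $x<\sigma_t$. We may also take $x_s=0$ whenever $\sigma_s=0$. Let
$$S=\{t\}\cup\{s\in b\setminus t:x_s\ge\sigma_s>0\}.$$
The inputs outside $S$ lie in $\mathcal W_s(x_s)$. The message is continuous in $\psi\in L^2(\mu)$ and in each $\phi_s\in L^1(\pi_s)$. So we may assume that $\psi\in\Psi$ and that the inputs outside $S$ are tracked. If $S=\{t\}$, the message operation tracks $\Phi$.

Otherwise, $a_t-c'+\sigma_{S\setminus t}\le x<\sigma_t$. Since $a_t=\tau+2\sigma_t$, this gives $c'>\tau+\sigma_S$, and the lift is allowed. For $s\in S'$, let $\mathcal E_s$ be the closed span in $L^2(\pi_s)$ of the functions $\Gamma(\cdot,\zeta)$. Functions tracked at cost zero are dense in $\mathcal E_s$.

Suppose $\phi\perp\mathcal E_s$, and put $T_\phi=\int T\phi\,d\pi_s$. Integrate $\Gamma$ against $\phi$ in both copies of $u_s$, and set the other corresponding arguments equal. This gives $\int T_\phi^2\,d\pi_*=0$, so $T_\phi=0$. There are now two cases.

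- If $t\ne*$, then $\Phi$ is orthogonal to $\mathcal E_t^\perp$. Hence $\Phi\in\mathcal E_t$, and so $\Phi\in\mathcal W_t(0)$.
- If $t=*$, then $\Phi$ is unchanged when each $\phi_s$, $s\in S'$, is projected onto $\mathcal E_s$. Approximate these projections by functions tracked at cost zero. The message operation then gives $\Phi\in\mathcal W_t((a_t-c')_+)\subseteq\mathcal W_t(x)$. ∎

**Analysis of the selection.** By Lemma C.2, finite sums of products of functions tracked at cost zero approximate $\mathbb E[g\mid\bigotimes_t\mathcal P_t]$ in $L^1$. After clipping at a rational number above $\|g\|_\infty$, they also approximate it in $L^2$. Choose such a clipped sum $\tilde g$ with $\|\tilde g-g\|^2\le\mathcal R(c,\tau)+\varepsilon$.

At cost zero, tracking implies $\operatorname{avg}_i|h(i)-\phi(u_i)|\to0$ in probability. Since $q_{\mathbf i}\le C/|I_{b_0}|$, for large $L$ and $B$ some candidate $F$ satisfies
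$$\sum_{\mathbf i}q_{\mathbf i}\big(F_{\mathbf i}-\tilde g(u_{\mathbf i})\big)^2\to0\quad\text{in probability}.$$

Condition on the embeddings and on all the candidates, which are uniformly bounded. The mean of (6) is $\sum_{\mathbf i}q_{\mathbf i}(F_{\mathbf i}-g(u_{\mathbf i}))^2$, up to a term that does not depend on $F$. Its jumps and its variance are $O(n^{-c_{b_0}-\delta})$. By Bernstein's inequality, a deviation of fixed size has probability at most $2\exp(-n^{c_{b_0}+\delta}/C)$.

There are $\exp(O(n^\tau\log n))$ candidates and $\tau\le c_{b_0}$. So the deviations tend to zero uniformly, in probability. Taking expectations of the bounded loss proves Theorem 3.2(a). ∎

## D Proof of Theorem 3.3

**Tiers.** Fix a large integer $M$ and put $\delta=\sum_kd_k/M$. We require $4\delta$ to be smaller than the distance from $\nu$ to each of $\tau$, $d_k$ and $\nu_S(\tau)$. Cut mode $k$ at the ranks $n^{d_kj/M}$, $1\le j<M$. For its $j$-th tier $t$, where $1\le j\le M$, put
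$$a_t=d_kj/M,\qquad\beta_t=(1-\gamma_k)(d_k-a_t).$$
On this tier, $C^{-1}n^{-a_t-\beta_t}\le p_i^k\le Cn^{-a_t-\beta_t+d_k/M}$. So for large $n$, Theorem 3.2(a) applies with $c_b=\nu-2\delta-\beta_b$, and Theorem 3.2(b) applies with $c_b=\nu+3\delta-\beta_b$.

Let $b_0$ consist of the last tiers. The entries with $i_k\ge\varepsilon n^{d_k}$ for all $k$ lie in $b_0$, and on them $q_{\mathbf i}\le C_\varepsilon/|I_{b_0}|$. The other entries have limiting $q$-mass that tends to zero with $\varepsilon$, and the algorithm predicts zero there. The lower bound holds entry by entry, and the $q$-mass outside $b_0$ is polynomially small. So, after decreasing $\delta$ in the final statement, it suffices to compare $\mathcal Q_k$ with the $\sigma$-fields $\mathcal P_k$ of the last tiers.

**Lower bound.** Use $c_b=\nu+3\delta-\beta_b$. For a tier $t$ of mode $k$, put $\mathcal V'_t(x)=L^\infty(\mathcal Q_k)$ if $x<\sigma_t$, and $\mathcal V'_t(x)=L^\infty(\pi_k)$ otherwise. Only the message rule needs checking.

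Take a message to $t$ of cost less than $\sigma_t$. Let $S$ consist of $t$ and the input tiers with $x_s\ge\sigma_s$. As in Lemma C.2, $c_b>\tau+\sigma_S$. For a tier $s$ of mode $l$,
$$\beta_s+\sigma_s\ge\theta_l\big[(d_l-a_s)+(a_s-\tau)_+\big]\ge\theta_l(d_l-\tau)_+.$$
Identifying $S$ with its set of modes, we get $\nu+3\delta>\nu_S(\tau)$, and hence $\nu>\nu_S(\tau)$. The message is therefore $\mathcal Q_k$-measurable. By minimality of $\mathcal V$, we have $\mathcal P_k\subseteq\mathcal Q_k$.

**Upper bound.** Use $c_b=\nu-2\delta-\beta_b$. We show that $(\mathcal P_k)$ has the two properties that define $(\mathcal Q_k)$. The first is the seed rule.

For the second, fix a nonempty $S$ with $\nu_S(\tau)<\nu$, a bounded $\psi$, and $\mathcal P_l$-measurable inputs for $l\notin S$. For $k\in S$, let $\mathcal E_k$ be the span of the messages to $k$ as the inputs in $S\setminus k$ vary. Projecting the input in mode $l$ onto the $L^2$ closure of $\mathcal E_l$ does not change a message. So messages with inputs in the spaces $\mathcal E_l$ span a dense subspace of $\mathcal E_k$.

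For tiers $t$ of a mode $k\in S$, define
$$x_t=\inf\{x:\mathcal E_k\subseteq\mathcal V_t(x)\}\le\sigma_t,\qquad m_k=\min_t(\beta_t+x_t),\qquad z=\nu-2\delta-\sum_{k\in S}m_k.$$
Apply the message rule with the minimizing tiers in $S\setminus k$ and the last tiers outside $S$. This gives
$$x_t\le(a_t+\beta_t-m_k-z)_+.\tag{12}$$

We first show that $z>\tau$. If $\gamma_k\le\frac12$, take the last tier. Otherwise take the first tier with $a_t\ge\min(\tau,d_k)$. In both cases,
$$m_k\le\beta_t+\sigma_t\le\theta_k(d_k-\tau)_++d_k/M.$$
Therefore $z\ge\tau+\nu-3\delta-\nu_S(\tau)>\tau$.

Next we show that
$$m_k\le\theta_k(d_k-z)_++d_k/M.\tag{13}$$
We may assume $m_k>0$. For any tier with $\beta_t<m_k$, (12) gives $0<2(m_k-\beta_t)\le a_t-z$. If $\gamma_k\le\frac12$, the last tier yields (13). Otherwise, take the first tier with $\beta_t<m_k$. Then $a_t>z$, so $\beta_t\le\theta_k(d_k-z)$. Also $m_k\le\beta_t+d_k/M$. This follows from the preceding tier if there is one, and from $x_t\le\sigma_t$ if there is not. So (13) holds.

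Summing (13) gives $\nu_S(z)\ge\nu-3\delta$. Put $\bar d=\max_kd_k$. Both $\nu_S(\tau)$ and $\nu_S(\bar d)=\bar d$ are smaller than $\nu-3\delta$. Since $\nu_S$ is convex and $z>\tau$, we conclude that $z>\bar d$.

For the last tier, the expression inside (12) is now strictly negative. It stays negative when the input costs are raised slightly above their infima. Hence $\mathcal E_k\subseteq L^\infty(\mathcal P_k)$, which is the second property. So $\mathcal Q_k\subseteq\mathcal P_k$. ∎

## E Proof of Proposition 6.1

Let $p$ be the total dimension of $u$, and fix $2p+1$ distinct times $s_j\in[0,1]$. For each choice of signs $\epsilon_j$, consider the field
$$(u,u')\mapsto\big(f(u,s_j)-\epsilon_jf(u',s_j)\big)_{j\le2p+1},\qquad u\ne u'.$$
It is smooth. It is also nondegenerate, because the squared exponential kernel is strictly positive definite.

Bulinskaya's lemma states that a $C^1$ random field from an open subset of $\mathbb R^{2p}$ to $\mathbb R^{2p+1}$, with locally uniformly bounded one-point densities, almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). Hence $u\mapsto\lambda(u,\cdot)=f(u,\cdot)^2$ is almost surely injective.

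Fix such an $f$ and a tier $t\in b_0$. Messages with constant inputs have cost $(a_t-c_{b_0})_+=0$. They are the integrals of $\psi$ against the measure
$$\int\omega(u)\operatorname{Poisson}(\lambda(u,\cdot))\,\pi_{b_0\setminus t}(du_{b_0\setminus t}).$$
A mixture of Poisson process laws determines its mixing measure, by uniqueness of Laplace functionals. For distinct values of $u_t$, the mixing measures are nonzero and have disjoint supports. So these continuous messages separate the points of $\mathcal U_t$. The product rule and the Stone–Weierstrass theorem give $\mathcal V_t(0)=L^\infty(\pi_t)$, and hence $\mathcal R(c,0)=0$. ∎
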